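# From Relational Statistics to Types of Individuals: A Dimension Bound for Maximum Entropy

Claude

*Autonomous unpublished manuscript*

## Abstract

For unary knowledge bases, the random-worlds method leads to maximizing entropy over finitely many kinds of individual. With binary predicates the maximization is infinite-dimensional, and the kinds of individual, or *types*, become part of the solution. We show that the vocabulary alone bounds their dimension.

Assume that all predicates are unary or binary. Let $r$ be the number of asymmetric ways in which two individuals can be related, counted up to reversal. Suppose that a limit world maximizes entropy subject to finitely many quantifier-free statistics and is *calm*: changing those statistics gains entropy at no more than a linear rate. We prove that its types lie in finitely many real-analytic families of dimension at most $r$, whatever the number and size of the statistics. With one binary predicate, they lie on finitely many curves.

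For conjunctions of approximate comparisons of unnested, quantifier-free, constant-free proportions, with conditioning classes bounded away from zero, calmness holds at almost every small tolerance. At such a tolerance, degrees of belief in quantifier-free queries are asymptotically mixtures over these worlds. The bound is attained by examples with $r=0,1,2$, and no bound independent of the vocabulary is possible.

## 1 Introduction

Suppose an agent holds statistics about referrals among doctors. It knows how often a referral is returned, how often three doctors refer in a cycle, and a thousand other such proportions. It wants a degree of belief that Eric refers patients to Tom. The random-worlds method of Bacchus, Grove, Halpern, and Koller [BGHK96] tells it to treat all large worlds that fit the statistics as equally likely. What do these worlds look like?

For unary predicates the answer is familiar. Individuals fall into finitely many *atoms*, in proportions that maximize entropy [GHK94]. Both papers conjecture that maximum entropy does not extend beyond this case. A central difficulty is that nothing seems to replace the atoms, since a single binary predicate can distinguish individuals in infinitely many ways.

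Graph limits supply an entropy for binary predicates, but they leave this difficulty in place. An individual's type is now a function, giving its chances of being related to everyone else. One might expect each new statistic to add a direction in which types vary, so that a thousand statistics could require a thousand parameters per doctor.

We show that, under a regularity condition, one real parameter and a finite label are enough. In general, the number of real parameters is at most the number of asymmetric ways of relating two individuals. For a broad class of purely statistical knowledge bases, the tolerances in the semantics of [BGHK96] supply the regularity condition almost everywhere.

Section 2 reviews earlier work and Section 3 gives the definitions. Section 4 states the results. Section 5 discusses their limits, and Section 6 concludes. The longer proofs are in the appendix.

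## 2 Maximum entropy beyond unary predicates

### 2.1 Large graphs

With unrestricted first-order knowledge, one binary predicate already makes degrees of belief highly undecidable [GHK96]. We therefore consider statistical knowledge. For a symmetric predicate this amounts to constraining subgraph densities. Chatterjee and Varadhan [CV11] showed that such graphs are counted by an entropy on graph limits, and Chatterjee and Diaconis [CD13] treated the corresponding exponential models.

Radin, Ren, and Sadun [RRS14] found numerically that the maximizers they studied have finitely many types, and this became a general conjecture. It was proved for star constraints [KRRS17] and in parts of the edge–triangle model (see [RS24]). Alvarado, Ramon, and Wang [ARW26] state a finiteness theorem for symmetric relations under genericity assumptions, which we do not use. Eldan and Gross [EG18] approximate exponential models by mixtures of block models. Aristoff and Zhu [AZ15] study directed stars.

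Some regularity assumption is necessary. Finitely many exact densities can force a graph limit whose space of types is infinite-dimensional [GKK19].

### 2.2 Discussion

Most of this work concerns symmetric relations, whereas predicates such as *Likes* and *Child* in [BGHK96] are not symmetric. For these, finiteness is false (Section 4.3). Our contribution is a bound for every binary vocabulary, with finiteness as the case $r=0$.

The proof borrows several classical ideas:

- Using analyticity to restrict the support of an optimal distribution, as in Smith [Smi71].
- Continuing a positive kernel as a map into Hilbert space, as in Calabi [Cal53].
- The Bloch–Cartan method for nowhere-zero functions that sum to 1 [Car28].
- The Morse theory of Andreotti and Frankel [AF59].

The last step uses Ax's theorem [Ax71].

## 3 The formalism

### 3.1 The language

The vocabulary has constants and finitely many unary and binary predicates. An *atom* specifies all atomic formulas in one variable, including $R(x,x)$. A *link* specifies $R(x,y)$ and $R(y,x)$ for every binary $R$. Exchanging $x$ and $y$ turns a link $a$ into its reverse $a^*$.

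Fix a nonempty set $A$ of permitted links, closed under reversal, and put

$$r=\tfrac12\,|\{a\in A:a\ne a^*\}|.$$

If all predicates are required to be symmetric, then $r=0$. One unrestricted binary predicate has $r=1$, and $k$ of them have $r=(4^k-2^k)/2$.

We use the proportion expressions of [BGHK96]. A knowledge base is *flat* if it consists of the assertion that distinct individuals have links in $A$, together with finitely many comparisons $\zeta\approx_i\zeta'$ or $\zeta\preceq_i\zeta'$, subject to two conditions:

- Each proportion term has quantifier-free formulas, with no constants or nested proportions, and binds all their variables.
- For each conditional term $\|\psi\mid\theta\|$ there is a conjunct $\alpha\preceq_i\|\theta\|$ with $\alpha>0$.

The comparisons mean $|\zeta-\zeta'|\le\tau_i$ and $\zeta-\zeta'\le\tau_i$. We call the positive tolerance vector $\tau$ *small* if its entries are less than half of each such $\alpha$. We write $\Pr_N^\tau(\varphi\mid KB)$ for the fraction of size-$N$ models of $KB[\tau]$ that satisfy $\varphi$.

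### 3.2 Limit worlds

A *limit world* $W$ consists of a standard probability space $(\Omega,\mu)$, a measurable assignment of atoms to its points, and measurable functions $W_a:\Omega^2\to[0,1]$ satisfying

$$\sum_{a\in A}W_a=1,\qquad W_a(x,y)=W_{a^*}(y,x).$$

It generates finite worlds by sampling points independently and then linking each pair independently according to $W$. For a quantifier-free formula $\varphi$, the *statistic* $t_\varphi(W)$ is the probability that distinct sampled individuals satisfy $\varphi$. The *entropy* is

$$H(W)=-\iint\sum_aW_a\log W_a\,d\mu\,d\mu .$$

**Definition 3.1:** $W$ is *calm* if there are a finite vector $t$ of statistics and a constant $C$ such that

$$H(W')\le H(W)+C\,|t(W')-t(W)|\quad\text{for all limit worlds }W'.$$

A calm world maximizes entropy given its values of $t$. Every maximizer of $H+g(t)$ with $g$ Lipschitz is calm. This includes all maximizers for dense exponential models, where $g$ is linear.

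### 3.3 Types

The *row* of $x$ is $f_x=(W_a(x,\cdot))_{a\in A}\in L^2(\mu)^A$. Its *type* is its atom together with its row. The *type space* $\Sigma$ is the support of the distribution of types (compare [LS10]).

## 4 Properties of maximum-entropy worlds

### 4.1 The dimension bound

**Theorem 4.1:** *Let $W$ be calm. Then $\Sigma$ is compact, and $W$ agrees almost everywhere with a continuous function of the two types. The rows of all types lie in the images of finitely many real-analytic maps $[0,1]^r\to C(\Sigma)^A$. In particular, $\Sigma$ has Hausdorff dimension at most $r$.*

**Proof:** See the appendix. ∎

The role of asymmetry can be explained briefly. We continue the types into the complex domain and pair each complex type with its conjugate. Symmetric links then receive positive weights, and each asymmetric pair contributes one phase. Setting these $r$ phases to zero cuts out a set that is, after a cutoff, compact. A Borsuk–Ulam argument shows that this is impossible in dimension greater than $r$.

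**Corollary 4.2:** *Let $W$ be calm.*

*(a) With one binary predicate and any number of unary ones, its types lie on finitely many analytic curves.*

*(b) If every permitted link is symmetric, it has finitely many types.*

*(c) For $0<\epsilon<1$, its types can be partitioned into $O(\epsilon^{-r})$ classes so that each $W_a$ varies by at most $\epsilon$ on each product of classes. The implied constant depends on $W$.*

**Proof:** Parts (a) and (b) are the cases $r\le1$ and $r=0$. For (c), analytic maps on a cube are Lipschitz, so it suffices to subdivide the cubes. ∎

**Example 4.3:** Place individuals uniformly on the two-dimensional sphere. Let the facts $Likes(x,y)$ hold independently with probability $(2+x\cdot My)/4$, where $M$ is orthogonal. The type space is a sphere. Hence no exponential model with finitely many statistics about *Likes* has this world as a maximizer, whatever statistics and weights are chosen. ∎

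### 4.2 Degrees of belief

**Theorem 4.4:** *Let $KB$ be flat. The following holds for almost every small $\tau$ for which $KB[\tau]$ has arbitrarily large finite models. Let $Q$ be the set of limit worlds of greatest entropy satisfying its comparisons.*

*(a) $Q$ is nonempty and every member is calm, so Theorem 4.1 applies to it.*

*(b) $KB[\tau]$ has models of every sufficiently large size. Every sequence of sizes tending to infinity has a subsequence along which*

$$\Pr\nolimits_N^\tau(\varphi(\vec c\,)\mid KB)\longrightarrow\int_Qt_\varphi(W)\,dm(W)$$

*for all quantifier-free $\varphi$ and distinct constants $\vec c$. Here $m$ is a probability measure independent of $\varphi$.*

**Proof:** See the appendix. ∎

### 4.3 Continuous types occur

A *tournament* is a relation for which exactly one of $R(x,y)$ and $R(y,x)$ holds whenever $x\ne y$. Write its two link probabilities as $(1\pm U)/2$, and set

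$$q(U)=\int U(x_1,x_2)U(x_2,x_3)U(x_3,x_4)U(x_4,x_1)\,d\mu^4 .$$

Then $(1+q)/2$ is a statistic: the proportion of four-cycles with an even number of forward edges.

**Theorem 4.5:** *For all sufficiently small $c>0$, every tournament limit world maximizing entropy subject to $q\ge c$ has a type space of Hausdorff dimension one. For almost every such $c$, these worlds are calm. With $k$ tournament predicates, there is a calm world whose type space is a $k$-dimensional torus.*

**Proof:** See the appendix. ∎

Since $k$ tournaments have $r=2^{k-1}$, Theorem 4.1 is sharp for $r=1$ and $r=2$.

## 5 Problems

**Vanishing tolerances.** Theorem 4.4 concerns a fixed tolerance. We do not bound the number of analytic pieces as $\tau\to0$, and [GKK19] shows that the dimension bound can fail in that limit.

**Ties.** The entropy $H$ counts worlds at the scale $N^2$. Smaller terms, including the usual entropy of the atoms, affect the mixture $m$. We neither determine $m$ nor claim that it is unique.

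**Richer languages.** The largest possible dimension for $r\ge3$ remains open. We do not treat nested proportions or predicates of higher arity.

## 6 Summary

For flat knowledge bases at almost every small tolerance, maximum entropy extends to binary predicates with a precise replacement for atoms. Individuals belong to finitely many analytic families. The statistics determine the families, but the asymmetry of the vocabulary bounds their dimension.

## Appendix A: Proofs of results

### A.1 Proof of Theorem 4.1

The letter $C$ denotes constants that may change. Real bilinear forms are extended complex-bilinearly, and $\langle s,s'\rangle=s\cdot\bar s'$. We use standard facts about finite-dimensional complex spaces, including resolution of singularities.

#### Step 1: Conditions for optimality

Let $n$ bound the number of variables in the statistics $t$, and put

$$\eta(x)=e_{\mathrm{atom}(x)}\otimes\bigoplus_{i=0}^nf_x^{\otimes i}.$$

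**Lemma A.1:** *The type space is compact. It embeds in a real Hilbert space $E=E'\oplus E''$, with points $x=(\xi,\Phi)$, so that*

$$\log W_a(x,x')=G_a(x,x'):=K_a(x,x')-L(x,x'),\qquad L(x,x')=\xi\cdot\xi'-\Phi\cdot\Phi'.$$

*Here:*

- *$\xi(x)$ is a fixed positive multiple of $(\eta(x),L(x,z_1),\dots,L(x,z_k))$, for certain $z_i\in\Sigma$.*
- *The $K_a$ are bounded bilinear forms in the $\eta$-components, with $K_{a^*}=K_a^{T}$ and $\sum_aK_a=0$.*
- *$E''$ is the closed span of the $\Phi(x)$.*

**Proof:** A statistic is a sum of integrals, each with one atom indicator per variable and one factor $W_a$ per pair of variables. Fix two variables, delete the factor joining them, and integrate the rest. By Cauchy–Schwarz, the result is a bounded bilinear form in $\eta(x),\eta(y)$. Call it a *deleted kernel*.

Apply calmness along a segment from $W$ to any $W'$ on the same space with the same atoms. Concavity gives

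$$H(W')-H(W)\le C\,|Dt(W'-W)|,$$

where $Dt$ is the derivative at $W$. By Hahn–Banach, $W$ maximizes $H(W')+\beta\cdot Dt(W')$ for some vector $\beta$. The linear term has the form $\sum_a\iint K_aW'_a$, where the $K_a$ are combinations of deleted kernels. We may symmetrize them and subtract their average. Pointwise maximization then gives

$$W_a=e^{K_a-L},\qquad L:=\log\sum_ae^{K_a}=-|A|^{-1}\sum_a\log W_a .$$

The operators $\eta\mapsto K_a(\eta,\eta(\cdot))\in L^2(\mu)$ are Hilbert–Schmidt, so the rows lie in a compact set. The displayed formula is continuous in the types. We may therefore take $\Omega=\Sigma$, with $\mu$ of full support.

Now let $\nu=\rho\mu$, with $\rho$ bounded and $\int\rho\,d\mu=0$. For small $s$, replace

$$\mu\ \text{ by }\ \mu+s\nu,\qquad W_a\ \text{ by }\ W_a+s^2\rho(x)\rho(y)\,(|A|^{-1}-W_a).$$

The first-order change in $t$ vanishes if $\nu$ annihilates finitely many functions $e_i$, each linear in $\eta$. We include the constants in their span. Calmness, for both signs of $s$, then forces the first-order change in $H$ to vanish too.

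The coefficient of $s^2$ in $H$ is $L(\nu,\nu)=\iint L\,d\nu\,d\nu$. In $t$, the terms containing $W_a(x,y)$ cancel, leaving deleted kernels evaluated at $(\nu,\nu)$. Thus

$$L(\nu,\nu)\le C\|\nu(\eta)\|^2 .$$

By weak approximation, this holds for all finite signed measures annihilating the $e_i$. Change basis and choose points $z_j$ with $e_i(z_j)=\delta_{ij}$. Applying the inequality to $\nu-\sum_i\nu(e_i)\delta_{z_i}$ gives, for every $\nu$,

$$L(\nu,\nu)\le C\Big(\|\nu(\eta)\|^2+\sum_iL(\nu,z_i)^2\Big).$$

So, with $\xi$ suitably scaled, the continuous kernel $\xi\cdot\xi'-L$ is positive semidefinite. Write it as $\Phi\cdot\Phi'$. ∎

#### Step 2: Analytic pieces

**Lemma A.2:** *Let $S$ be a subset of a complex Hilbert space, and let $s_0\in S$. Let $b$ be a Hilbert-valued holomorphic map near $s_0$ with compact derivative. Suppose that, for $s,s'\in S$ near $s_0$, the product $\langle s,s'\rangle$ is a fixed holomorphic function of finitely many bounded sesquilinear forms in $b(s),b(s')$. Then a neighborhood of $s_0$ in $S$ lies in a finite-dimensional complex submanifold.*

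**Proof:** Put $w(s)=(1,(b(s)-b(s_0))/\delta)$. Each form, minus its value at $(s_0,s_0)$, is a form in $w(s),w(s')$ of norm $O(\delta)$. For small $\delta$, Taylor expansion therefore expresses $\langle s,s'\rangle$ as a bounded form in $p(s),p(s')$, where

$$p(s)=\bigoplus_{i\ge0}2^{-i}w(s)^{\otimes i}.$$

Consequently $\|\sum c_is_i\|\le C\|\sum c_ip(s_i)\|$ for points of $S$ near $s_0$. These points thus satisfy $s=Tp(s)$ for a bounded linear $T$. The map $s-Tp(s)$ has Fredholm derivative. Project onto the range of that derivative and apply the implicit function theorem. ∎

On $\Sigma$ we have $\langle x,x'\rangle=2\langle\xi,\xi'\rangle-\log\sum_ae^{K_a}$. The row map $s\mapsto(e^{G_a(s,\cdot)})_a\in C(\Sigma)^A$ is entire. Its derivative is compact, by Arzelà–Ascoli. Lemma A.2 therefore applies, with $b$ recomputing $\xi$ from the row and the numbers $L(s,z_i)$.

At each point of $\Sigma$, take the smallest complex-analytic germ containing the germ of $\Sigma$, and split it into irreducible components. By minimality, each component is invariant under conjugation, and its points in $\Sigma$ lie in no proper analytic subgerm.

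Compactness now gives a finite cover $\Sigma=\bigcup_j\Sigma_j$ by compact sets, each with a constant atom. Each $\Sigma_j$ lies in an irreducible, finite-dimensional, locally analytic set $X_j\subset E_{\mathbb C}$ such that:

- a holomorphic function on $X_j$ that vanishes on $\Sigma_j$ is zero;
- the regular part of $X_j$ contains a connected manifold of real points, of real dimension $\dim_{\mathbb C}X_j$.

In particular, holomorphic identities on $\Sigma_i\times\Sigma_j$ extend to $X_i\times X_j$.

It suffices to prove $\dim X_j\le r$. The real points of $X_j$ then form a real-analytic set of dimension at most $r$. Such a set is a proper analytic image of a manifold of the same dimension [BM88, Theorem 0.1]. So $\Sigma_j$ is covered by finitely many analytic images of $[0,1]^r$, which we compose with the row map. We treat $j=1$.

#### Step 3: Removing redundant coordinates

Choose $y_j\in\Sigma_j$. Let $D\subset E$ be the closed span of all differences $y-y_j$ with $y\in\Sigma_j$. Put

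$$D_0=\{s\in D:G_a(s,D)=0\text{ for all }a\},\qquad F=D\ominus D_0 .$$

For $x\in X_1$, let $v(x)$ be the orthogonal projection of $x-y_1$ onto $F_{\mathbb C}$. Let $V\subset F_{\mathbb C}$ be the common zero set of the entire functions that vanish on $v(\Sigma_1)$.

The set $V$ is closed, is invariant under conjugation, and contains $v(X_1)$. Since $X_1$ is irreducible, the restrictions of entire functions to $V$ form an integral domain. From now on, $v=(\xi,\Phi)$ denotes a point of $V$.

Define nowhere-zero holomorphic functions of $y\in X_j$ by

$$h_{aj}(v,y)=\exp G_a(y_1+v,\;y-y_j).$$

For $x\in X_1$ they satisfy

$$W_a(x,y)=W_a(x,y_j)\,h_{aj}(v(x),y).\tag{1}$$

Since $L=-|A|^{-1}\sum_aG_a$, any $(\xi_1,\Phi_1)\in D$ and $(\xi_0,\Phi_0)\in D_0$ satisfy $\xi_1\cdot\xi_0=\Phi_1\cdot\Phi_0$. Thus $(\xi_1,\Phi_1)$ and $(2\xi_1,0)$ have the same projection onto $D_0$. It follows that the $\xi$-component of $v(x)$ is a continuous affine function of $\xi(x)$ alone.

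Take a Borel partition subordinate to the $\Sigma_j$, and expand the tensor powers of the row using (1). For $v\in v(\Sigma_1)$, we find that $\xi$ lies in the span of finitely many vectors $B_i(v)$. Each $B_i$ is a continuous polynomial in the functions $h_{aj}(v,\cdot)\in C(\Sigma_j)$. It is therefore entire, and it maps bounded sets to relatively compact sets.

Let $B_1,\dots,B_m$ attain the largest rank of these vectors on $v(\Sigma_1)$. Choose real continuous functionals $\ell_1,\dots,\ell_m$ such that $\Delta(v)=\det(\ell_k(B_i(v)))$ is not identically zero there. Cramer's rule gives an entire identity on $v(\Sigma_1)$, and hence on $V$:

$$\Delta(v)\,\xi=\sum_{i,k\le m}\Delta_{ik}(v)\,\ell_k(\xi)\,B_i(v).\tag{2}$$

Here the $\Delta_{ik}$ are cofactors. If $m=0$, take $\Delta=1$.

#### Step 4: A bounded function that controls the rows

**Lemma A.3:** *There is an entire function $\chi$, real at real points, that is bounded and not identically zero on $V$, such that*

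$$|G_a(v,y-y_j)|\le C\big(1+\big|\log|\chi(v)|\big|\big)$$

*for all $a$ and $j$, all $y\in\Sigma_j$, and all $v\in V$ with $\chi(v)\ne0$.*

**Proof:** Fix $j$, and consider the family consisting of $1$ and the $h_{aj}(v,\cdot)$. A *circuit* is a minimal subfamily that is linearly dependent for every $v\in V$. By the integral domain property, there is $x\in\Sigma_1$ at which the circuits are exactly the minimal dependent subfamilies.

The relation $1=\sum_aW_a(x,y_j)h_{aj}(v(x),\cdot)$ is a combination of circuit relations. Every member of the family is therefore joined to $1$ by a chain of circuits. Otherwise the members not so joined would have a positive combination equal to zero, which is false at $y_j$. Thus it suffices to bound the oscillation in $y$ of the logarithms of ratios within a circuit.

Divide a circuit by one member, obtaining $1,h_1,\dots,h_p$. Work in a coordinate polydisc on a resolution of $X_j$. Linearly independent holomorphic functions have a nonzero generalized Wronskian: a determinant of partial derivatives $\partial_lh_k$, in which $\partial_1$ is the identity and the other $\partial_l$ have positive order [BD10]. Choose one at $v(x)$, and put

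$$\Lambda=\det(\partial_lh_k/h_k).$$

Define $\Lambda_k$ by replacing $h_k$ with $1$. Take a closed polydisc, rescaled to radius $1$, whose center $o$ has $\Lambda(o)\ne0$ at $v(x)$. Such centers are dense. Set

$$\chi_0=\Lambda(o)^{p+1}\prod_k\Lambda_k(o).$$

This is an entire function of $v$.

Whenever $\Lambda(o)\ne0$, there is a relation $\sum_kg_k=1$ with $g_k=c_kh_k$ and $c_k$ independent of $y$. Column operations give $\Lambda_k=g_k\Lambda$. Hence $\chi_0(v(x))\ne0$, and wherever $\chi_0\ne0$ all the $g_k$ are nowhere zero. At such a point put

$$\alpha=\max_k\log^+\frac1{|g_k(o)|},\qquad\beta=\log^+\frac1{|\Lambda(o)|}.$$

Let $T(R)$ be the largest of the means of $\log^+|g_k|$ over the torus of radius $R$. Take $R<R'\le1$. Poisson's inequality, Borel–Carathéodory, and Cauchy's estimates bound the relevant derivatives of $\log g_k$, within radius $R$, by $C(\alpha+T(R'))/(R'-R)^C$. Within that radius, therefore,

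$$\log^+|\Lambda|,\ \log^+|\Lambda_k|\le C\log\frac{2+\alpha+T(R')}{R'-R}.$$

Using $g_k=\Lambda_k/\Lambda$ and Jensen's inequality for $\Lambda$, we obtain

$$T(R)\le\tfrac12T(R')+\beta+C\log\frac{2+\alpha}{R'-R}.$$

Iteration over the radii $1-2^{-i}$ gives $T(1/2)\le2\beta+C\log(2+\alpha)$. The oscillation of $\log h_k$ within radius $1/4$ is thus at most $C(1+\alpha+\beta)$.

Considering $\beta>0$ and $\beta=0$ separately gives $\log|\Lambda(o)|\le-\beta+C\log(2+\alpha)$. Also $\sum_k\log|g_k(o)|\le-\alpha+pT(1/2)$. Since $\chi_0=\Lambda(o)^{2p+1}\prod_kg_k(o)$, we conclude that

$$\log|\chi_0|\le C-\tfrac12(\alpha+\beta).$$

So $\chi_0$ is bounded and controls the oscillation as required.

The resolution is connected. Cover a compact connected set containing the preimage of $\Sigma_j$ by finitely many of these polydiscs of radius $1/4$. Multiply the functions $\chi_0(v)\overline{\chi_0(\bar v)}$ over all polydiscs, all circuits, and all $j$. ∎

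#### Step 5: A compact slice

Let $\mathcal T$ be the ring of restrictions to $V$ of entire functions that are real at real points and are $O(|\chi|^{-n})$ on $V$ for some $n$. By Lemma A.3, it contains $\Delta$ and each $e^{G_a(\cdot,v(y))}$ with $y\in\Sigma_1$.

Put $u_a(x)=W_a(x,y_1)/\sqrt{W_a(y_1,y_1)}$. On $X_1\times X_1$, the identity $\sum_aW_a=1$ reads

$$\sum_au_a(x)\,u_{a^*}(y)\,e^{G_a(v(x),v(y))}=1.\tag{3}$$

The $u_a$ need not be functions on $V$, so we replace them. Let $X_{\mathbb R}\subset X_1$ be the real manifold from Step 2, and regard $\mathcal T$ as a ring of functions on it. Over the fraction field of $\mathcal T$, choose a basis $1,u_{a_1},\dots,u_{a_k}$ for the span of $1$ and the $u_a$. Clearing denominators gives

$$d\,u_a=g_{a0}+\sum_ig_{ai}u_{a_i},\qquad d,\ g_{ai}\in\mathcal T,\quad d\ne0.$$

Choose $x_0\in X_{\mathbb R}$ with $d(v(x_0))\ne0$, and define

$$g_a=g_{a0}+\sum_ig_{ai}\,u_{a_i}(x_0),\qquad\tilde u_a=g_a/d.$$

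Then $\tilde u_a(v(x_0))>0$. Every affine relation among the $u_a$ with coefficients in $\mathcal T$ also holds among the $\tilde u_a$. Apply this to (3), first with $y\in\Sigma_1$ fixed and then with $x\in\Sigma_1$ fixed. After clearing denominators, the resulting identity extends to $V\times V$.

Set $\psi=\chi^n\,d\,\Delta\prod_ag_a$, with $n$ large enough that $\psi/\chi$ is bounded on $V$. This function is not identically zero. Where $|\psi|\ge\epsilon>0$, the modulus of $\chi$ is bounded below. The moduli of $d$, $\Delta$, and the $g_a$ are then bounded above, and hence also below.

On $V^\circ=V\cap\{\psi\ne0\}$, our identity becomes

$$\sum_a\tilde u_a(v)\,\overline{\tilde u_{a^*}(v')}\,e^{K_a(v,\bar v')}=e^{\langle\xi,\xi'\rangle-\langle\Phi,\Phi'\rangle}.\tag{4}$$

We draw three consequences.

*(i) $V^\circ$ is a locally finite-dimensional complex space.* Apply Lemma A.2 and (4), with $b$ consisting of the $\tilde u_a$ and the right side of (2) divided by $\Delta$. Inside the resulting manifold, $V^\circ$ is a common zero set of holomorphic functions.

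*(ii) The strictly plurisubharmonic function $\|v\|^2+|\psi|^{-2}$ is an exhaustion of $V^\circ$.* Take a bounded sequence $v_i$ with $|\psi(v_i)|\ge\epsilon$. By (2), we can pass to a subsequence on which $\xi_i$ and the $\tilde u_a(v_i)$ converge. By (4) and boundedness, $\operatorname{Re}\langle\Phi_i,\Phi_k\rangle$ converges as $i,k\to\infty$. Thus $\Phi_i$ is Cauchy.

Let $m_a(v)$ be the $a$-th term of (4) at $v'=v$. It is nowhere zero, and

$$m_{a^*}(v)=m_a(\bar v)=\overline{m_a(v)}.$$

If $a=a^*$, it is positive. Define the closed set $Z=\{v\in V^\circ:m_a(v)>0\text{ for all }a\}$.

*(iii) $Z\cap\{|\psi|\ge\epsilon\}$ is compact.* Since $\sum_aK_a=0$, the product of the $m_a$ is bounded below on this set. So is their sum. Equations (4) and (2) now give

$$\|\Phi\|^2\le\|\xi\|^2+C,\qquad\|\xi\|\le C\sum_k|\ell_k(\xi)|.$$

Suppose $\|\xi_i\|\to\infty$ along a sequence in the set. The first inequality gives a weak subsequential limit $w\in F_{\mathbb C}$ of $v_i/\|\xi_i\|$. The second shows that $w\ne0$. But Lemma A.3 gives $G_a(w,D)=0$ for every $a$, contradicting $F\cap D_0=0$. The set is therefore bounded, and (ii) makes it compact.

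#### Step 6: The topological obstruction

**Lemma A.4:** *Let $M$ be a complex manifold of dimension $n$, with an antiholomorphic involution $\sigma$ and a smooth, invariant, strictly plurisubharmonic exhaustion. Let $\psi$ be holomorphic, with $|\psi|$ invariant. Let $O$ be invariant and open, and let $\rho:O\to\mathbb R^r$ be continuous, with $\rho\circ\sigma=-\rho$. Suppose that, for some $c>0$,*

$$S=\{v\in O:\rho(v)=0,\ |\psi(v)|\ge c\}$$

*is compact and contains a fixed point with $|\psi|>c$. Then $n\le r$.*

**Proof:** Suppose $n>r$. Add a high power of $|\psi/c|^2$ to the exhaustion. The resulting function $\phi$ is larger at the given fixed point than anywhere on $S_0=S\cap\{|\psi|=c\}$. Invariant Morse functions are dense for finite group actions [Was69], so we may also assume that $\phi$ is Morse. Strict plurisubharmonicity bounds all its indices by $n$.

Let $x$ maximize $\phi$ among the fixed points in $S$. Then $x\notin S_0$. Since $\rho$ vanishes at fixed points, $x$ is a local maximum on the fixed manifold. By invariance, it is critical on $M$. The Hessian is nonpositive in the real directions, so it is positive definite in the imaginary directions.

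A small imaginary disc thus gives a map $h$ from the closed ball in $\mathbb R^n$, satisfying

$$h(0)=x,\qquad h(-z)=\sigma h(z),\qquad\phi\circ h\ge\phi(x).$$

Its boundary sphere has no fixed points and lies strictly above level $\phi(x)$.

Consider the upward gradient flow for an invariant metric, rescaled to be complete. A trajectory that never rises above $\max_S\phi$ converges to one of finitely many critical points. Such trajectories lie in finitely many submanifolds of dimension at most $n$. Since $(n-1)+n<2n$, a small equivariant perturbation of the boundary sphere avoids them. This is ordinary transversality in the quotient of the free part of $M$.

The flow now carries the whole sphere above $\max_S\phi$. Attach this homotopy to $h$ as a collar. The displayed properties persist, so $h$ avoids $S_0$, and its boundary avoids $S$.

Choose a symmetric open neighborhood $\mathcal U$ of $h^{-1}(S)$ whose closure lies in the open ball and maps into $O\cap\{|\psi|>c\}$. Then $\rho\circ h$ is an odd map $\partial\mathcal U\to\mathbb R^r$ with no zero. Since $0\in\mathcal U\subset\mathbb R^n$ and $n>r$, this contradicts the Borsuk–Ulam theorem. ∎

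Choose a nonempty connected open set $X'\subset X_{\mathbb R}$, near $x_0$, on which $\psi\ne0$ and all $\tilde u_a>0$. Let $Y$ be the smallest closed analytic subset of $V^\circ$ containing $v(X')$. It is irreducible and invariant under conjugation, and it has a regular point $v_0\in v(X')$.

A complex space with a strictly plurisubharmonic exhaustion is Stein [Nar62]. By (ii), $Y$ therefore has a holomorphic function $g$ that vanishes on its singular locus but not at $v_0$. Multiplying by $\overline{g(\bar v)}$ makes $|g|$ invariant. The manifold $M=Y\setminus\{g=0\}$ has the exhaustion $\|v\|^2+|\psi|^{-2}+|g|^{-2}$.

Fix $0<\epsilon<|\psi(v_0)|$, and put

$$O=\{v\in M:|\psi(v)|>\epsilon,\ \operatorname{Re}m_a(v)>0\text{ for all }a\}.$$

Let $\rho$ list $\operatorname{Im}m_a$ for one $a$ from each asymmetric pair. For large $k$, (iii) shows that

$$|\psi^kg|<c:=\tfrac12|(\psi^kg)(v_0)|\quad\text{on }Y\cap Z\cap\{|\psi|=\epsilon\}.$$

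Thus $\{v\in O:\rho=0,\ |\psi^kg|\ge c\}$ is compact, again by (iii). Lemma A.4 gives $\dim Y\le r$.

#### Step 7: No dimension was lost

Near $X'$, the map $v$ sends $X_1$ into $Y$. It remains to show that any holomorphic curve $x(s)$ in one of its fibers is constant.

Along such a curve put $z_{aj}=K_a(x(s),y_j)$. By (1), the row is a fixed linear function of the numbers

$$W_a(x(s),y_j)=\frac{e^{z_{aj}}}{\sum_be^{z_{bj}}}.$$

Each $z_{aj}$ is a polynomial in the row. It therefore belongs to the field generated over $\mathbb C$ by the exponentials of the $z$'s.

Ax's theorem [Ax71] says that if $p\ge1$ holomorphic germs are $\mathbb Q$-linearly independent modulo constants, then they and their exponentials have transcendence degree at least $p+1$ over $\mathbb C$. For a maximal independent subfamily of the $z_{aj}$, that degree is at most $p$. So all the $z_{aj}$ are constant.

The row is then constant, and hence so are $\xi(x(s))$ and every $L(x(s),y)$. Since the $\Phi(y)$ span a dense subspace of $E''$, the curve is constant. Therefore $\dim X_1\le\dim Y\le r$. ∎

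### A.2 Proof of Theorem 4.4

Identify limit worlds with equal statistics, and use the topology of convergence of all statistics. We use three standard facts: this space is compact and metrizable, $H$ is upper semicontinuous, and every world is uniformly approximable by a block average with boundedly many blocks. See [Lov12, CV11], and [LV13] for colored directed graphs. Atoms are treated as additional kernels depending on one argument.

A finite world is regarded as a limit world with uniform link probabilities on the diagonal. This changes its proportions by $O(1/N)$.

For small $\tau$, the comparisons have the form $g(t)\le\tau$, with $g$ Lipschitz. To obtain this form, replace each denominator $\|\theta\|$ by $\max(\|\theta\|,\alpha/2)$. Let $S(\tau)$ be the maximum entropy under these constraints, or $-1$ if they are infeasible.

The function $S$ is bounded, Borel, and monotone. By Lebesgue's theorem and Fubini, $s\mapsto S(\tau+s\mathbf1)$ is differentiable at $0$ for almost every $\tau$. (A similar use of monotonicity appears in [RS24].) Fix such a $\tau$ with arbitrarily large models. Compactness makes $Q$ nonempty. For $W\in Q$ and any $W'$,

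$$H(W')\le S\big(\tau+C|t(W')-t(W)|\mathbf1\big)\le H(W)+C'|t(W')-t(W)|.$$

This proves (a).

For (b) we count worlds as in [CV11]. By continuity of $S$ along $\mathbf1$, there are limit worlds $W$ satisfying all constraints strictly, with entropy arbitrarily near $S(\tau)$. With probability tending to $1$, a sample from such a $W$ satisfies $KB[\tau]$ and has conditional probability $\exp(-N^2(H(W)+o(1))/2)$ given the sampled points. So there are at least $\exp(N^2(S(\tau)-o(1))/2)$ models.

Let $\mathcal N$ be an open neighborhood of $Q$. By compactness and semicontinuity, there is $\delta>0$ such that $H\le S(\tau)-\delta$ within distance $\delta$ of

$$\{W\notin\mathcal N:g(t(W))\le\tau+\delta\mathbf1\}.$$

Every finite world is within $\delta$ of a block average $W'$ over a bounded partition refining its atoms. There are $e^{O(N)}$ choices of partition and average. When links are drawn from $W'$, each world with that average has probability at least $\exp(-N^2H(W')/2)$. So at most $\exp(N^2H(W')/2)$ worlds have that average. Hence the fraction of models outside $\mathcal N$ tends to zero.

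Every subsequential limit $m$ of the distribution of a random model is thus supported on $Q$. The constants do not occur in $KB$, so their denotations are independent and uniform. Therefore $\Pr_N^\tau(\varphi\mid KB)=\mathbb E\,t_\varphi+O(1/N)$, which proves (b). ∎

### A.3 Proof of Theorem 4.5

Notation in this proof is local. Put $I(U)=\log2-H$. Norms and inner products of kernels are taken in $L^2$. Convex duality gives, for every kernel $K$,

$$I(U)\ge\langle K,U\rangle-\iint\log\cosh K+\tfrac12\|U-\tanh K\|^2,\tag{5}$$

with equality if $U=\tanh K$. Below, $\kappa>0$ is small, and $c_0$ denotes positive absolute constants.

**A candidate on the circle.** Write

$$k(t)=\kappa\sin t+j(t),\qquad j=\sum_{n=3,5,\dots}j_n\sin nt,\qquad u=\tanh k=\sum_{n=1,3,\dots}u_n\sin nt .$$

We solve $j_n=\kappa(u_n/u_1)^3$. Use the Banach algebra norm $|\sum b_ne^{int}|_\kappa=\sum|b_n|\kappa^{-|n|}$. On the ball $|j|_\kappa\le\kappa$ we have $|k|_\kappa\le1+\kappa<\pi/2$. Hence $u_n=O(\kappa^n)$, with Lipschitz constant $O(\kappa^n)$, and $u_1=\kappa+O(\kappa^3)$.

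The equations therefore define a contraction. Its fixed point has $j_n=O(\kappa^{3n-2})$. By uniqueness and these bounds, it depends continuously on $\kappa$.

Let $U_*(\theta,\theta')=u(\theta-\theta')$ on the uniform circle. Then $q(U_*)\sim\kappa^4/8$, so every small $c$ equals $q(U_*)$ for some small $\kappa$. Put

$$\lambda_*=u_1/2,\qquad R_*=U_*-2\lambda_*\sin(\theta-\theta'),\qquad J=-R_*^3,$$

where the cube is an operator power. The equations say that $j=\gamma J$, with $\gamma=\kappa/(2\lambda_*^3)$.

**Fourier signs.** Write $\ell=\log\cosh k=\sum_{n\text{ even}}\ell_ne^{int}$. We claim that

$$\ell_n\le-c_0(\kappa/4)^{|n|}\quad\text{for even }n\ne0.\tag{6}$$

With $z=\kappa e^{it}/2$, we have $\cosh k=\cos(z+O(\kappa))$ on $\kappa/2\le|z|\le3$. This function is even and is real on the real axis. So it has exactly two zeros $\pm z_0$ there, with $z_0$ real and tending to $\pi/2$.

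The function $\ell-\log(1-z^2/z_0^2)$ is holomorphic on the annulus. It is uniformly close to $\log(\cos z/(1-4z^2/\pi^2))$, whose Taylor coefficients are nonpositive by the product formula for cosine. For even $n>0$, the coefficient of $z^n$ in $\ell$ is thus at most $-(2/n)z_0^{-n}+o(1)3^{-n}\le-c_02^{-n}$. Since $\ell_{-n}=\ell_n$, this proves (6).

**An arbitrary minimizer.** Let $U$ minimize $I$ subject to $q\ge c$. Scaling shows that $q(U)=c$. Let its eigenvalues be $\pm i\lambda_n$, with $\lambda$ the largest $\lambda_n$. Then

$$\sum\lambda_n^2\le I(U)\le\lambda_*^2+O(\kappa^4),\qquad\lambda^2\sum\lambda_n^2\ge\lambda_*^4 .$$

Hence $\lambda=\lambda_*+O(\kappa^3)$. Separating the leading pair of eigenvalues gives

$$U=2\lambda s\sin t+R,\qquad s=w(x)w(y),\quad t=\theta(x)-\theta(y),\quad\|R\|=O(\kappa^2).$$

Here $w\ge0$, $\int w^2=1$, $\int w^2e^{2i\theta}=0$, and $q(U)=2\lambda^4+q(R)$. Define

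$$a=\kappa\sin t,\qquad K=sa+j(t),\qquad f(z)=z^2/2-\log\cosh z,$$

$$\epsilon=\|w-1\|,\qquad\nu_n=\int e^{in\theta},\qquad m=\int w^2e^{4i\theta}.$$

We measure the discrepancy from the candidate by

$$D=\|U-\tanh K\|^2+D_1,$$

$$D_1=\iint_{s>3}f(sa)+\kappa^4(\epsilon^2+|m|^2)+\sum_{n=6,8,\dots}(\kappa/4)^n|\nu_n|^2 .$$

We have $\|s-1\|^2\le2\epsilon^2$, $|\nu_2|\le2\epsilon$, and $|\nu_4|\le|m|+2\epsilon$. By Cauchy–Schwarz,

$$\omega:=\sum_{n=2,4,\dots}(2\kappa)^{\max(n,6)}|\nu_n|=O(\kappa^3\sqrt D).$$

**The nonlinear term in (5).** Let $p=5s^2-2s(w(x)+w(y))$. The arithmetic–geometric mean inequality gives $p\le s^4$. We claim that

$$f(sa)\ge f(a)+\tfrac14(p-1)af'(a)+\tfrac13f(sa)1_{s>3}-O(\kappa^6(s-1)^2).$$

For $s\le3$, use Taylor expansion and $p\le s^4$. For $s>3$, use $p\le5s^2$ and $f(sa)\ge s^2f(3a)/9$. Consequently,

$$\begin{aligned}\log\cosh K\le{}&\tfrac12s^2a^2-\tfrac1{12}pa^4+\big(\ell-\tfrac12a^2+\tfrac1{12}a^4\big)\\&+(p-1)g_1+(s-1)g_2-\tfrac13f(sa)1_{s>3}+O(\kappa^6(s-1)^2),\end{aligned}$$

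where $g_1=a^4/12-af'(a)/4$ and $g_2=a(\tanh k-\tanh a)$.

Both $g_i$ are $\pi$-periodic, with Fourier coefficients $O(\kappa^{\max(|n|,6)})$. Both $p-1$ and $s-1$ are combinations of $w(x)^\alpha w(y)^\beta-1$ with $\alpha,\beta\in\{1,2\}$. Moreover, $\int w^\alpha e^{in\theta}=\nu_n+O(\epsilon)$, and the error is $O(\epsilon^2)$ when $n=0$. The two terms containing the $g_i$ therefore integrate to $O(\epsilon\omega+\kappa^6\epsilon^2)=O(\kappa D)$.

With $b=2w(w-1)$, we have $p=s^2+w(x)^2b(y)+b(x)w(y)^2$. Also $\int b=\epsilon^2$ and $\int|b|\le2\epsilon$. Expanding $\sin^4t$ gives

$$\iint p\sin^4t\ge\tfrac38+\tfrac34\epsilon^2+\tfrac18|m|^2-\tfrac12|m|\epsilon\ge\tfrac38+c_0(\epsilon^2+|m|^2).$$

Finally, $\ell-a^2/2+a^4/12$ has Fourier coefficients $\ell_n$ for $|n|\ge6$, and $O(\kappa^6)$ otherwise. Together with (6), these estimates yield

$$\iint\log\cosh K\le\ell_0-c_0D_1+O(\kappa D).\tag{7}$$

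**The linear term in (5).** Let $R^\theta$ and $J^\theta$ be the pullbacks of $R_*$ and $J$ by $\theta$, and put $\delta=R-R^\theta$. Write the law of $\theta$ as the uniform law plus $\nu$. Fourier expansion gives, uniformly,

$$\int R_*(\alpha,\zeta)R_*(\zeta,\beta)\,d\nu(\zeta)=O(\omega).$$

Expand $q(R^\theta)$ in $\nu$. Terms with one $\nu$ vanish. Each of the four terms with $\nu$ at exactly two adjacent vertices equals $\langle J^\theta,R^\theta\rangle-q(R_*)$. Terms with $\nu$ at opposite vertices are $O(\omega^2)$. Every term containing $\nu$ is $O(\kappa^6\omega)$. Likewise, $-(R^\theta)^3=J^\theta+O(\kappa^3\omega)$. It follows that

$$q(R)-4\langle J^\theta,R\rangle+3q(R_*)=O(\omega^2+\kappa^4\|\delta\|^2),\tag{8}$$

and that $q(R)-q(R_*)=O(\kappa^6(\|\delta\|+\omega))$. Since $q(U)=q(U_*)$, the latter gives $\lambda-\lambda_*=O(\kappa^3(\|\delta\|+\omega))$.

Now decompose

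$$\begin{aligned}\delta={}&(U-\tanh K)+\big[(\tanh K-sa)-(\tanh k-a)\big]\\&+(\kappa-2\lambda_*)(s-1)\sin t+2(\lambda_*-\lambda)s\sin t .\end{aligned}$$

Since $(z-\tanh z)^2\le2f(z)$, the bracket is $O(\kappa^3|s-1|+1_{s>3}\sqrt{f(sa)})$. Hence $\|\delta\|^2=O(D)$.

The function $j(t)\sin t$ has mean zero, and its Fourier coefficients are $O(\kappa^{\max(7,3|n|-5)})$. So $\langle j(t),2\lambda s\sin t\rangle=O(\kappa^4D)$. Using (8) and $2\gamma\lambda_*^3=\kappa$, we get

$$\langle K,U\rangle=\kappa\lambda+\gamma\langle J^\theta,R\rangle+O(\kappa^4D)=\kappa\lambda_*+\gamma q(R_*)+O(\kappa^2D).\tag{9}$$

**Conclusion.** We have $I(U_*)=\kappa\lambda_*+\gamma q(R_*)-\ell_0$. Equations (5), (7), and (9) give

$$I(U)\ge I(U_*)+(c_0-O(\kappa))D.$$

Thus $U_*$ is a minimizer, and every minimizer has $D=0$. This means that $U(x,y)=u(\theta(x)-\theta(y))$, with $2\theta$ uniform. Integrating the row of $x$ against $e^{i\theta(y)}$ recovers a fixed nonzero multiple of $e^{i\theta(x)}$. The type space is therefore bi-Lipschitz to a subset of the circle of positive length, and has dimension one.

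The maximum entropy is monotone in $c$, so the argument of A.2 gives calmness for almost every $c$. For $k$ tournaments, take the product of $k$ copies of $U_*$ on the $k$-torus. Joint entropy is at most the sum of the marginal entropies, with equality for this product. Adding the $k$ calmness inequalities shows that the product is calm. Its rows recover all $k$ angles, so its type space is a $k$-torus. ∎

## References

[AF59] A. Andreotti and T. Frankel. The Lefschetz theorem on hyperplane sections. *Ann. of Math.* 69, 1959.

[ARW26] J. Alvarado, J. Ramon, and Y. Wang. Constrained multi-relational graphons with maximum entropy. arXiv:2607.22383, 2026.

[Ax71] J. Ax. On Schanuel's conjectures. *Ann. of Math.* 93, 1971.

[AZ15] D. Aristoff and L. Zhu. Asymptotic structure and singularities in constrained directed graphs. *Stochastic Process. Appl.* 125, 2015.

[BD10] A. Bostan and P. Dumas. Wronskians and linear independence. *Amer. Math. Monthly* 117, 2010.

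[BGHK96] F. Bacchus, A. J. Grove, J. Y. Halpern, and D. Koller. From statistical knowledge bases to degrees of belief. *Artificial Intelligence* 87, 1996. arXiv:cs/0307056.

[BM88] E. Bierstone and P. Milman. Semianalytic and subanalytic sets. *Publ. Math. IHÉS* 67, 1988.

[Cal53] E. Calabi. Isometric imbedding of complex manifolds. *Ann. of Math.* 58, 1953.

[Car28] H. Cartan. Sur les systèmes de fonctions holomorphes à variétés linéaires lacunaires et leurs applications. *Ann. Sci. École Norm. Sup.* 45, 1928.

[CD13] S. Chatterjee and P. Diaconis. Estimating and understanding exponential random graph models. *Ann. Statist.* 41, 2013.

[CV11] S. Chatterjee and S. R. S. Varadhan. The large deviation principle for the Erdős–Rényi random graph. *European J. Combin.* 32, 2011.

[EG18] R. Eldan and R. Gross. Exponential random graphs behave like mixtures of stochastic block models. *Ann. Appl. Probab.* 28, 2018.

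[GHK94] A. J. Grove, J. Y. Halpern, and D. Koller. Random worlds and maximum entropy. *J. Artificial Intelligence Res.* 2, 1994.

[GHK96] A. J. Grove, J. Y. Halpern, and D. Koller. Asymptotic conditional probabilities: the non-unary case. *J. Symbolic Logic* 61, 1996.

[GKK19] R. Glebov, T. Klimošová, and D. Král'. Infinite-dimensional finitely forcible graphon. *Proc. London Math. Soc.* 118, 2019.

[KRRS17] R. Kenyon, C. Radin, K. Ren, and L. Sadun. Multipodal structure and phase transitions in large constrained graphs. *J. Stat. Phys.* 168, 2017.

[Lov12] L. Lovász. *Large Networks and Graph Limits*. AMS, 2012.

[LS10] L. Lovász and B. Szegedy. Regularity partitions and the topology of graphons. In *An Irregular Mind*, Springer, 2010.

[LV13] L. Lovász and K. Vesztergombi. Non-deterministic graph property testing. *Combin. Probab. Comput.* 22, 2013.

[Nar62] R. Narasimhan. The Levi problem for complex spaces II. *Math. Ann.* 146, 1962.

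[RRS14] C. Radin, K. Ren, and L. Sadun. The asymptotics of large constrained graphs. *J. Phys. A* 47, 2014.

[RS24] C. Radin and L. Sadun. Emergence in graphs with near-extreme constraints. arXiv:2411.14556, 2024.

[Smi71] J. G. Smith. The information capacity of amplitude- and variance-constrained scalar Gaussian channels. *Information and Control* 18, 1971.

[Was69] A. G. Wasserman. Equivariant differential topology. *Topology* 8, 1969.
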